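# THE EXACT TRACTABILITY THRESHOLD OF WASSERSTEIN DISTRIBUTIONALLY ROBUST MULTI-OBJECTIVE OPTIMIZATION WITHOUT INNER CONCAVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standard guarantees for Wasserstein distributionally robust training require the transport penalty $\gamma$ to exceed the smoothness $L_w$ of the loss in the data, so that the inner maximization is strongly concave. We determine what remains achievable for every smaller penalty. The goal is a model that is $\epsilon$-Pareto stationary against attacks whose inner gradients have norm at most $r$. When the inner initialization gap is at most $B$, this problem has a sharp computational threshold at

$$r_\star=\sqrt{\frac{2B\,(L_w^2-\gamma^2)}{3L_w+\gamma}}.$$

A double-loop algorithm attains $r=r_\star+\epsilon$ with $\mathcal O(\epsilon^{-4})$ samples and polynomially many gradients, in any dimension. For every fixed $r<r_\star$, every randomized algorithm needs $\exp(\epsilon^{-\Omega(1)})$ queries, even for one noiseless objective in dimension at most $1/\epsilon$. The algorithm adds a linear term to the transport cost, which makes the inner problem globally solvable although it remains nonconcave.

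## 1 INTRODUCTION

Multi-objective optimization (MOO) trains one model on several losses, usually until some convex combination of their gradients is small (Sener & Koltun, 2018). To guard against distribution shift, Yang et al. (2026) replace each loss by its worst case under an $f$-divergence penalty. Anonymous (2027) uses a Wasserstein penalty instead, and obtains $\epsilon$-Pareto stationarity from $\mathcal O(\epsilon^{-4})$ samples under generalized smoothness.

That analysis assumes two things about the inner maximization. Its initialization gap is bounded, and, following Sinha et al. (2018), the penalty satisfies $\gamma>L_w$. The second assumption is severe. Abdollahpoorrostam et al. (2026) point out that for neural networks such penalties leave the adversary almost powerless. They propose better attacks for smaller penalties, but their convergence bound assumes a convex model and contains the attack's suboptimality as an error term.

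General min-max theory does not locate the limit of efficient computation either. Positive results assume a small maximization domain (Ostrovskii et al., 2021), or let the minimizer anticipate a restricted adversary (Mangoubi & Vishnoi, 2021; Fiez et al., 2022). Exponential query lower bounds are known under joint constraints (Daskalakis et al., 2021) and on the cube (Bernasconi et al., 2026). They require both players to be stationary to inverse-polynomial accuracy, so they leave open how well the inner problem can be solved.

Table 1: Guarantees by inner residual $r$. Rows 1 and 2 assume strong concavity.

| Work | Inner problem | Residual | Cost |
|---|---|---|---|
| Sinha et al. (2018) | $\gamma>L_w$ | arbitrarily small | $\mathcal O(\epsilon^{-4})$ samples |
| Anonymous (2027), MOO | $\gamma>L_w$ | arbitrarily small | $\mathcal O(\epsilon^{-4})$ samples |
| Bernasconi et al. (2026) | nonconcave, on a cube | inverse polynomial | exponentially many queries needed |
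| **Theorem 4.1** | any $0<\gamma<L_w$ | $r_\star+\epsilon$ | $\mathcal O(\epsilon^{-4})$ samples, polynomially many queries |
| **Theorem 4.2** | any $0<\gamma<L_w$ | any fixed $r<r_\star$ | $\exp(\epsilon^{-\Omega(1)})$ queries needed |

This leads to the following question.

*When the penalty is too small for concavity, how accurately can an efficient algorithm solve the inner and outer problems at the same time?*

We answer it exactly, including the constant. Our contributions are:

- An algorithm that reaches residual $r_\star+\epsilon$ for every penalty and every prescribed preference vector, with batch size one and the same $\mathcal O(\epsilon^{-4})$ sample rate as above.
- A matching lower bound: improving $r_\star$ by any fixed factor costs exponentially many queries, even if attacks may be randomized. To our knowledge, this is the first exact approximation threshold for first-order stationarity in nonconvex-nonconcave optimization.

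## 2 PRELIMINARIES

### 2.1 WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION

Objective $i\in\{1,\dots,m\}$ has a loss $f_i(x,w)$ and a data distribution $\mathbb P_i$, with $x$ and $w$ in Euclidean spaces. By duality (Sinha et al., 2018), its penalized worst-case risk is

$$H_i(x)=\mathbb E_{w\sim\mathbb P_i}\sup_y h_i(x,y,w),\qquad h_i(x,y,w)=f_i(x,y)-\frac\gamma2\|y-w\|^2. \tag{2.1}$$

Throughout, $f_i(x,\cdot)$ is $L_w$-smooth and $0<\gamma<L_w$. The curvature of $h_i$ in $y$ therefore lies in $[-\Lambda,\nu]$, where

$$\nu=L_w-\gamma,\qquad \Lambda=L_w+\gamma .$$

In this notation the threshold is defined by

$$B=r_\star^2\Big(\frac1\nu+\frac1{2\Lambda}\Big). \tag{2.2}$$

### 2.2 PARETO STATIONARITY

A Wasserstein adversary chooses a transport plan, that is, a joint law of a sample $w$ and its attack $y$. We use the first-order conditions of the resulting game.

**Definition 2.1.** *A point $x$ is $(\epsilon,r)$-Pareto stationary if there are weights $\lambda$ in the simplex and laws $\pi_i$ of pairs $(w,y)$, with $w\sim\mathbb P_i$, such that*

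$$\Big\|\sum_i\lambda_i\,\mathbb E_{\pi_i}\nabla_xf_i(x,y)\Big\|\le\epsilon,\qquad \|\nabla_yh_i(x,y,w)\|\le r\quad\pi_i\text{-a.s. for all }i. \tag{2.3}$$

The *inner residual* $r$ is the usual stopping tolerance of gradient ascent. If $\gamma$ exceeded $L_w$, each attack in (2.3) would be within $r/(\gamma-L_w)$ of the unique maximizer, and we would recover approximate Pareto stationarity of $(H_1,\dots,H_m)$. Either condition in (2.3) is easy to meet alone. The difficulty is to meet both.

### 2.3 ORACLE MODEL

An algorithm may sample from each $\mathbb P_i$ and query $f_i$ and $\nabla f_i$ anywhere. It may randomize and perform unlimited computation. Our lower bound also allows a query to reveal the germ of $f_i$ at the queried point, including all derivatives that exist there.

## 3 WASSERSTEIN DISTRIBUTIONALLY ROBUST ALGORITHM WITHOUT CONCAVITY

We charge the adversary an additional price $r_\star$ per unit of distance:

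$$\psi_i(x,w)=\max_y\big\{h_i(x,y,w)-r_\star\|y-w\|\big\}. \tag{3.1}$$

As in Ekeland's variational principle (Ekeland, 1974), maximizers have residual at most $r_\star$. Problem (3.1) need not be concave. However, the classical identity $\|v\|=\inf_{t>0}\{\|v\|^2/(2t)+t/2\}$ expresses its objective as the supremum over $t$ of

$$\phi_t(y)=h_i(x,y,w)-\frac{r_\star}{2t}\|y-w\|^2-\frac{r_\star t}{2}. \tag{3.2}$$

The function $\phi_t$ is concave when $t\le r_\star/\nu$, and we will show that no larger $t$ is needed. The inner loop therefore searches over one scalar. The outer loop adapts the online-to-nonconvex conversion of Cutkosky et al. (2023).

**Algorithm 1**

**Init:** $x_0$, weights $\lambda$, radius $D$, integers $K,n,E$.

*Procedure* $\mathrm{Attack}_i(x,w)$:

1. For each $t\in\{lr_\star/(\nu K):l=1,\dots,K\}$, take $K$ gradient ascent steps on $\phi_t$ from $w$, with step size $1/(\Lambda+r_\star/t)$.
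2. Return the endpoint with the largest objective in (3.1).

*For* $e=0,\dots,E-1$:

1. Set $x_{e,1}=x_e$.
2. For $k=1,\dots,n$, draw $i\sim\lambda$ and $w\sim\mathbb P_i$, and compute $g_{e,k}=\nabla_xf_i(x_{e,k},y)$ at $y=\mathrm{Attack}_i(x_{e,k},w)$. Let $x_{e,k+1}$ be the projection of $x_{e,k}-Dg_{e,k}/(G\sqrt n)$ onto the ball of radius $D$ around $x_e$.
3. Draw $x_{e+1}$ uniformly from $x_{e,1},\dots,x_{e,n}$.

**Output:** $x_e$ for a uniformly random $e<E$. The plan $\pi_i$ sends $w$ to $\mathrm{Attack}_i(x_{e,k},w)$, with $k$ uniform in $\{1,\dots,n\}$.

## 4 CONVERGENCE ANALYSIS

**Assumption 1 (Smoothness).** *Each $\nabla f_i$ is $L$-Lipschitz, each $\nabla_wf_i(x,\cdot)$ is $L_w$-Lipschitz with $L_w\le L$, and $\|\nabla_xf_i\|\le G$.*

**Assumption 2 (Inner initialization gap).** *For all $i$, all $x$ and all $w$ in the support of $\mathbb P_i$, we have $\sup_yh_i(x,y,w)-h_i(x,w,w)\le B$.*

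This is the counterpart of Assumption 4 of Anonymous (2027). We assume no concavity.

**Assumption 3 (Outer gap).** *Each $H_i$ is finite and satisfies $H_i(x_0)-\inf H_i\le\Delta$.*

**Theorem 4.1.** *Let Assumptions 1–3 hold, and fix $\epsilon>0$ and any weights $\lambda$. Set*

$$D=\frac{\epsilon}{12L},\quad n=\Big\lceil\frac{4G^2}{L^2D^2}\Big\rceil,\quad E=\Big\lceil\frac{\Delta+B}{LD^2}\Big\rceil,\quad K=\Big\lceil\frac{4L_wB}{\nu LD^2}\Big\rceil .$$

*With probability at least $2/3$, the output of Algorithm 1 satisfies (2.3) with these weights and $r=r_\star+\epsilon$. The algorithm uses $nE=\mathcal O(\epsilon^{-4})$ samples and $\mathcal O(K^2)$ queries per sample, independently of $m$ and of the dimensions.*

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Fix $0<\gamma<L_w\le L$, positive $B,G,\Delta$, an integer $m\ge1$ and $0\le r<r_\star$. Let $\epsilon$ be sufficiently small. For every randomized algorithm making at most $\exp(\epsilon^{-c})$ queries, there is an instance satisfying Assumptions 1–3 on which its output is $(\epsilon,r)$-Pareto stationary with probability at most $\exp(-\epsilon^{-c})$. The instance has dimensions at most $1/\epsilon$, and each $\mathbb P_i$ is the point mass at $0$.*

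Thus $r_\star$ is exactly the infimum of the residuals attainable with a number of queries polynomial in the dimension and $1/\epsilon$. Equivalently, a small tolerance $r$ can be met down to the penalty $\gamma=L_w-(1+o(1))r^2/B$ and no further. The lower bound holds even if the algorithm only has to output $x$, without the plans.

The natural alternative is to raise the penalty to $L_w$. A maximizer of $h_i-\frac\nu2\|y-w\|^2$ with residual $r$ has gained at least $r^2/(2\nu)$ over $w$, and one more ascent step gains $r^2/(2\Lambda)$. This yields the guarantee $r^2\le B(L_w^2-\gamma^2)/L_w$, which is worse than $r_\star^2$ by a factor between $3/2$ and $2$.

*Proof sketch.* For Theorem 4.1, a maximizer of (3.1) at distance $t>0$ from $w$ has gained at least $r_\star t$, and another ascent step would gain $r_\star^2/(2\Lambda)$. By (2.2), $t\le r_\star/\nu$, which is the concave range of (3.2).

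Theorem 4.2 has three ingredients.

First, a block $z$ of the decision variable enters through $\frac\kappa2\|z\|^2-\mathrm{Hub}(y-z)$, where $\mathrm{Hub}$ is a Huber function with curvature about $\Lambda$ and slope just above $r$. Stationarity essentially confines $z$ to the ball of radius $r/\kappa$. The inner gap on this ball is about $r^2/\kappa-r^2/(2\Lambda)$.

Second, a small convex term in $y$ prevents admissible attacks from opposing a short move of $z$ in a selected direction. This term raises the inner curvature to $(1/\kappa-1/\Lambda)^{-1}$, so it is allowed when $1/\kappa>1/\nu+1/\Lambda$. Substituting this into the gap gives (2.2).

Third, these moves drive a depth-first traversal of a binary tree. Finished branches are switched off, so the traversal fits in a ball of polynomial radius and has no stationary point before its end. Random directions hide the nodes, and each query discovers at most one.

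Appendices A and B give the complete proofs.

## 5 CONCLUSION

Below the concavity threshold, efficient Wasserstein robust multi-objective optimization attains inner residual $r_\star$ and no better. Adding a linear term to the transport cost is an optimal way to reach it. We have not optimized the exponent $c$ or the cost of the inner loop. We also leave open whether the threshold changes when the residual is bounded only on average, or when the attack must be deterministic.

## A PROOF OF THEOREM 4.1

Put $\zeta=LD^2/2$.

**Lemma A.1.** *The point $y=\mathrm{Attack}_i(x,w)$ is $\zeta$-optimal in (3.1) and satisfies $\|\nabla_yh_i(x,y,w)\|\le r_\star+\sqrt{2\Lambda\zeta}$.*

*Proof.* Write $h=h_i(x,\cdot,w)$. Since $h$ is bounded above, (3.1) has a maximizer $y^*$. Let $t^*=\|y^*-w\|$. If $t^*>0$, then $\|\nabla h(y^*)\|=r_\star$ and $h(y^*)\ge h(w)+r_\star t^*$. A gradient step of size $1/\Lambda$ from $y^*$ gains at least $r_\star^2/(2\Lambda)$, so

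$$B\ge r_\star t^*+\frac{r_\star^2}{2\Lambda}.$$

By (2.2), $t^*\le r_\star/\nu$. This also holds if $t^*=0$.

Let $t$ be the smallest grid value with $t\ge t^*$. Then $t-t^*\le r_\star/(\nu K)$. Since $r_\star^2/\nu\le B$,

$$\phi_t(y^*)\ge h(y^*)-r_\star t\ge\psi_i(x,w)-B/K .$$

We use the standard fact that $K$ ascent steps of size $1/M$ on an $M$-smooth concave function $\phi$, started at $w$, reach a value of at least $\phi(y')-M\|y'-w\|^2/(2K)$ for every $y'$. For $\phi_t$ and $y'=y^*$, this loss is at most

$$\frac{\Lambda t^2+r_\star t}{2K}\le\frac{(\Lambda+\nu)r_\star^2}{2\nu^2K}\le\frac{L_wB}{\nu K}.$$

The objective of (3.1) dominates $\phi_t$. Hence the returned point has error at most $2L_wB/(\nu K)\le\zeta$.

Finally, moving a distance $s$ from $y$ along $\nabla h(y)$ increases the objective of (3.1) by at least $(\|\nabla h(y)\|-r_\star)s-\Lambda s^2/2$. This is at most $\zeta$ for every $s\ge0$, which gives the gradient bound. ∎

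*Proof of Theorem 4.1.* Let $\Psi=\sum_i\lambda_i\mathbb E\,\psi_i(\cdot,w)$. Since $f_i(x,w)\le\psi_i(x,w)\le\sup_yh_i(x,y,w)$, we have $\Psi(x_0)-\inf\Psi\le\Delta+B$.

Let $\bar g_{e,k}$ be the conditional mean of $g_{e,k}$ given the past, and let $\bar g_e=\frac1n\sum_k\bar g_{e,k}$. Evaluating at $x_e$ the attack computed at $x_{e,k}$, and using Lemma A.1, gives

$$\Psi(x_e)\ge\Psi(x_{e,k})-\zeta-\langle\bar g_{e,k},x_{e,k}-x_e\rangle-LD^2/2. \tag{A.1}$$

Projected online gradient descent with step size $\eta=D/(G\sqrt n)$ has regret at most $D^2/(2\eta)+\eta nG^2/2=DG\sqrt n$ against every point of the ball. Therefore

$$\frac1n\sum_k\langle g_{e,k},x_{e,k}-x_e\rangle\le-D\Big\|\frac1n\sum_kg_{e,k}\Big\|+\frac{DG}{\sqrt n}. \tag{A.2}$$

Orthogonality of martingale differences gives $\mathbb E\|\frac1n\sum_kg_{e,k}-\bar g_e\|\le G/\sqrt n$. Averaging (A.1) over $k$ and using (A.2),

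$$\mathbb E\Psi(x_{e+1})\le\mathbb E\Psi(x_e)-D\,\mathbb E\|\bar g_e\|+\frac{2DG}{\sqrt n}+LD^2 .$$

Summing over epochs shows that $\mathbb E\|\bar g_e\|\le3LD$ for the output index $e$.

Replacing $x_{e,k}$ by $x_e$, with the attack held fixed, changes each gradient by at most $LD$. So the first norm in (2.3) has expectation at most $4LD=\epsilon/3$, and Markov's inequality gives the probability $2/3$. Since $\Lambda\le2L$, the inner residual is always at most $r_\star+\sqrt{2\Lambda\zeta}+LD\le r_\star+3LD\le r_\star+\epsilon$. ∎

## B PROOF OF THEOREM 4.2

Throughout, $T$ is a sufficiently large integer. Constants in $\mathcal O(\cdot)$ depend only on the fixed parameters of the theorem. The use of hidden random directions and a soft projection follows Woodworth & Srebro (2016) and Carmon et al. (2020).

### B.1 CONSTRUCTION

**Constants.** The inequality $r<r_\star$ says that $r^2(1/\nu+1/\Lambda)-r^2/(2\Lambda)<B$. By continuity we can fix $\nu_0\in(0,\nu)$, $\Lambda_0\in(0,\Lambda)$ and $t_0,t_1,b_0,b_1$ such that, with $\kappa=(1/\nu_0+1/\Lambda_0)^{-1}$ and $r_1=\Lambda_0t_1$,

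$$\frac r{\Lambda_0}<t_0<t_1,\qquad\frac{r_1}\kappa<b_0<b_1,\qquad r_1b_1-\frac{r_1^2}{2\Lambda_0}<B. \tag{B.1}$$

Put $M=\Lambda_0-\kappa>0$, so that $\Lambda_0^2/M=\Lambda_0+\nu_0$.

**Scalar functions.** Fix the following $C^\infty$ functions, independent of $T$.

- $a$ is nondecreasing, equals $0$ on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Put $A(t)=a(t-1)$. Since $a\ge0$, we have $(a')^2\le2\|a''\|_\infty a$.
- $S$ is nonincreasing, equals $1$ on $(-\infty,-3]$ and $0$ on $[4,\infty)$, and has $S'\le-1/10$ on $[-2,3]$.
- $\varphi(t)=t$ on $[0,b_0]$, $0\le\varphi'\le1$, $\varphi\le b_1$, and $\varphi$ is eventually constant.
- $\chi$ is a radial cutoff with values in $[0,1]$, equal to $1$ for $\|v\|\le t_0$ and to $0$ for $\|v\|\ge t_1$.

The Huber function $\mathrm{Hub}_{\mu,t}(v)=\frac\mu2\big(\|v\|^2-(\|v\|-t)_+^2\big)$ is convex and $\mu$-smooth. Its gradient is radial, with norm $\mu\min\{\|v\|,t\}$.

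Define

$$q(p)=\int_0^pa(T^9t)\,dt,\qquad\beta(p,\omega)=\int_0^\omega q(p-Mt)\,dt\quad(\omega\ge0).$$

Then $q(p)=\beta(p,\omega)=0$ for $p\le T^{-9}$, and $p-q(p)\le2T^{-9}$ for all $p$. Since $q'$ is nondecreasing with values in $[0,1]$,

$$0\le\partial_\omega\beta\le|p|,\qquad0\le\partial_p\beta\le\omega,\qquad0\le\partial_p^2\beta\le\frac1M,\qquad M\partial_p\beta+\partial_\omega\beta=q(p). \tag{B.2}$$

**The tree.** Number the nodes of the complete binary tree of depth $T$ as $0,\dots,N-1$ in preorder, where $N=2^{T+1}-1$. Let $I$ be the set of internal nodes, and let $j(k)$ be the first index after the subtree of $k$. Then:

- $j(0)=N$, and $j(k)=k+1$ for a leaf $k$.
- A node $k\in I$ has left child $k+1$ and right child $j(k+1)$, and $j(j(k+1))=j(k)$.
- Every $j(k)$ is a right child or $N$.

Let $\ell_k$ be the number of applications of $j$ that take $k$ to $N$, with $\ell_N=0$. Then $\ell_k=\ell_{j(k)}+1\le T+1$.

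**The traversal potential.** Take real variables $X_1,\dots,X_N$ and $(C_k)_{k\in I}$, and fix $X_0=3$. Put $W=2(T+2)$. Put $D_k=a(|C_k|)$ for $k\in I$, and $D_k=1$ for leaves. Define

$$Q_k=\ell_k\big(1-A(X_{j(k)})\big)+D_kS(X_{j(k)})+(1-D_k)S(X_{k+1})\in[0,\ell_k+1],$$

$$\sigma_k=\sum_{l\in I,\ l\ge j(k)}a(X_{l+1}),$$

$$V=\sum_{k=0}^{N-1}A(X_k)Q_k+\sum_{k\in I}\Big[T^{-3}a(X_{k+1})\sigma_kS(C_k)-W(1-D_k)A(X_{k+1})-(W+1)\,\mathrm{sgn}(C_k)D_k\Big]. \tag{B.3}$$

Informally, $X_k\ge3$ means that the traversal has reached $k$. It then enters the subtree if $D_k=0$ and skips to $j(k)$ if $D_k=1$. Activity beyond the subtree, measured by $\sigma_k$, pushes $C_k$ upward and switches the subtree off. Indeed, the last term of (B.3) dominates the other terms containing $D_k$ when we differentiate in $C_k$, so

$$\partial_{C_k}V\le T^{-3}a(X_{k+1})\,\sigma_k\,S'(C_k). \tag{B.4}$$

For $k\in I$, also define

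$$Z_k=1-A(|C_k|),\qquad\Omega_k=a(X_{k+1})\,Z_k\,\big(3+S(X_{j(k)})-C_k\big)\in[0,7].$$

**The objective.** Let $d=T^{32}$, $R=30T$ and $\alpha=T^{-6}$. Take unit vectors $u_1,\dots,u_N$ and $(v_k)_{k\in I}$ in $\mathbb R^d$. Call this family *incoherent* if all its pairwise inner products are at most $T^{-15}$ in absolute value.

For $x=(\xi,z)\in\mathbb R^{2d}$ and $y\in\mathbb R^d$, put

$$s=\sqrt{1+\|\xi\|^2/R^2},\qquad\hat\xi=\xi/s,\qquad\hat z=\varphi(\|z\|)\,z/\|z\|,$$

$$X_n=\langle u_n,\hat\xi\rangle,\qquad C_k=T^3\langle v_k,\hat z\rangle,\qquad p_k=\langle v_k,\Lambda_0y-M\hat z\rangle,$$

with $\hat z=0$ at $z=0$. Writing $\mathcal B=\sum_{k\in I}\beta(p_k,T^{-3}\Omega_k)$, the objective is

$$\Phi(x,y)=\mathrm{Hub}_{\kappa,b_0}(z)-\mathrm{Hub}_{\Lambda_0,t_1}(y-\hat z)+\chi(y-\hat z)\,\mathcal B+T^{-8}\big[V+\alpha R^2(s-1)\big]. \tag{B.5}$$

It has a locally Lipschitz gradient and is smooth off a null set. Statements about its Hessian refer to the points where it is smooth.

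### B.2 REGULARITY

In an incoherent family, any $n$ vectors have a Gram matrix of norm at most $1+nT^{-15}$. Since $\|\hat\xi\|\le R$ and $\|\hat z\|\le b_1$, it follows that at every point

$$\#\{n:X_n>1\}=\mathcal O(T^2),\qquad\#\{k:|C_k|>1\}=\mathcal O(T^6). \tag{B.6}$$

**Lemma B.1.** *For an incoherent family, the following hold.*

*(a) Both $\chi\mathcal B$ and $\|\nabla_y(\chi\mathcal B)\|$ are $\mathcal O(1/T)$.*

*(b) The eigenvalues of $\nabla^2_{yy}\Phi$ lie in $[-\Lambda_0-\mathcal O(1/T),\ \nu_0+\mathcal O(1/T)]$.*

*(c) For all $x$, $\sup_y\Phi(x,y)-\Phi(x,0)\le B$ and $\sup_y\Phi(0,y)-\sup_y\Phi(x,y)\le\mathcal O(1/T)$.*

*(d) For an absolute constant $c_0$, the norms of $\nabla_x\Phi$, $\nabla^2_{xx}\Phi$ and $\nabla^2_{xy}\Phi$ are $\mathcal O(T^{c_0})$.*

*Proof.* (a) On the support of the cutoff, $\|y\|\le b_1+t_1$, so $p_k=\mathcal O(1)$. Only $\mathcal O(T^2)$ of the widths $T^{-3}\Omega_k$ are nonzero. By (B.2), $\mathcal B$ and $\|\nabla_y\mathcal B\|$ are $\mathcal O(1/T)$ there.

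(b) For $\|y-\hat z\|>t_1$, only the Huber term contributes. For $\|y-\hat z\|<t_1$, the Hessian is

$$-\Lambda_0\,\mathrm{Id}+\chi\,\Lambda_0^2\sum_k(\partial_p^2\beta)\,v_kv_k^\top+\mathcal O(1/T).$$

The middle term is positive semidefinite and has $\mathcal O(T^2)$ nonzero summands. By (B.2), its norm is at most $(\Lambda_0+\nu_0)(1+\mathcal O(T^{-13}))$.

(c) The inner gap is at most $\mathrm{Hub}_{\Lambda_0,t_1}(\hat z)+\mathcal O(1/T)\le r_1b_1-r_1^2/(2\Lambda_0)+\mathcal O(1/T)$, which is below $B$ by (B.1). By (B.6), $|V|=\mathcal O(T^7)$. Hence $\Phi(x,\hat z)\ge-\mathcal O(1/T)$ and $\Phi(0,y)\le\mathcal O(1/T)$.

(d) Expand each $\sigma_k$ into its summands. Since $a$ is flat on $(-\infty,1]$, (B.6) shows that only $\mathcal O(T^6)$ summands of $V$ and $\mathcal B$ have a nonzero derivative of order at most two at any point. The derivatives of each are bounded by a fixed power of $T$; for $\mathcal B$ we use that $y$ is bounded on the support of the cutoff. The maps $\hat\xi$ and $\hat z$ and the remaining terms have polynomially bounded first and second derivatives. ∎

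### B.3 THERE IS NO STATIONARY POINT BEFORE THE END

**Lemma B.2.** *Let the family be incoherent. Fix $x$, and let $y$ be random with $\|\nabla_y\Phi(x,y)\|\le r$ almost surely and $\|\mathbb E\nabla_x\Phi(x,y)\|\le T^{-52}$. Then $X_N\ge3$.*

*Proof.* **Step 1: localization.** Since $\Lambda_0t_0>r$, Lemma B.1(a) gives $\|y-\hat z\|<t_0$ almost surely.

Suppose that $\|z\|\ge b_0$, and differentiate $\Phi$ in the direction $z/\|z\|$. The two Huber terms contribute at least $\kappa b_0-r_1>0$. Each $p_k$ changes at rate $\mathcal O(1)$. Each $C_k$ changes at rate at most $|C_k|/b_0$, and all derivatives with respect to $C_k$ vanish unless $|C_k|\le4$. By (B.2) and (B.6), $\mathcal B$ contributes $\mathcal O(T^2\cdot T^{-3})$ and $T^{-8}V$ contributes $\mathcal O(T^{-8}\cdot T^6\cdot T)$. The derivative is thus almost surely bounded below by a positive constant, a contradiction.

So $\|z\|<b_0$ and $\hat z=z$. Near almost every $(x,y)$, the cutoff equals $1$ and both Huber terms are quadratic.

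**Step 2: at most $T$ nodes are live.** Call $k\in I$ *live* if $X_{k+1}>2$ and $|C_k|<2$. By Step 1,

$$\nabla_z\Phi=\Lambda_0y-Mz+\sum_{l\in I}\theta_lv_l,\qquad\theta_l=T^{-5}\partial_{C_l}V-M\partial_p\beta+(\partial_\omega\beta)\,\partial_{C_l}\Omega_l,$$

where $\beta$ is evaluated at $(p_l,T^{-3}\Omega_l)$. By (B.6), $\sum_l|\theta_l|=\mathcal O(T^2)$.

For live $k$ we have $\partial_{C_k}\Omega_k=-1$. The identity in (B.2), together with (B.4) and incoherence, gives

$$\langle v_k,\nabla_z\Phi\rangle=p_k-q(p_k)+T^{-5}\partial_{C_k}V+\mathcal O(T^{-13})\le2T^{-9}-\frac{\sigma_k}{10}T^{-8}+\mathcal O(T^{-13}).$$

The expectation of the left side is at least $-T^{-52}$, so $\sigma_k<1$. Hence no node $l\ge j(k)$ is live. The live nodes therefore lie on one root-to-leaf path, and there are at most $T$ of them.

**Step 3: the equations for $X$.** For $k\in I$ put $\rho_k=T^5\,\mathbb E\,\partial_\omega\beta(p_k,T^{-3}\Omega_k)$, so that $0\le\rho_k=\mathcal O(T^5)$. Define

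$$g_n=\partial_{X_n}V+\sum_{k\in I}\rho_k\,\partial_{X_n}\Omega_k,\qquad\bar g=\sum_ng_nu_n .$$

By (B.6), $\sum_n|g_n|=\mathcal O(T^7)$. Stationarity in $\xi$ reads $\|J\bar g+\alpha\hat\xi\|\le T^{-44}$, where $J$ is the Jacobian of $\hat\xi$. Its eigenvalues are $s^{-3}$ along $\hat\xi$ and $s^{-1}$ on the orthogonal complement.

If $s\ge2$, then $\|\hat\xi\|\ge R/2$, so $\alpha R/2\le\mathcal O(T^7)/s+T^{-44}$. Thus $s=\mathcal O(T^{12})$ in all cases. Multiplying by $J^{-1}$, and writing $\alpha'=s^3\alpha\ge\alpha$, gives

$$\|\bar g+\alpha'\hat\xi\|=\mathcal O(T^{-8}). \tag{B.7}$$

Taking the inner product with $u_n$ and using incoherence,

$$|g_n+\alpha'X_n|\le\alpha/2\qquad(1\le n\le N). \tag{B.8}$$

For a left child $n=k+1$, direct differentiation gives

$$g_n=A'(X_n)\big[Q_n-W(1-D_k)\big]+A(X_k)(1-D_k)S'(X_n)+a'(X_n)\tau_k, \tag{B.9}$$

where $0\le\tau_k\le7\rho_k+\mathcal O(1/T)$. Here $\tau_k$ collects the contributions of $\Omega_k$ and of the terms of (B.3) with coefficient $T^{-3}$.

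For $n$ a right child or $N$, with $Q_N=0$,

$$g_n=A'(X_n)Q_n+\sum_{k:\,j(k)=n}\Big\{-\ell_kA(X_k)A'(X_n)+\big[A(X_k)D_k+\rho_ka(X_{k+1})Z_k\big]S'(X_n)\Big\}, \tag{B.10}$$

where the term containing $\rho_k$ is absent for leaves.

These formulas give $g_n\le0$ when $X_n\le1$, and $g_n=0$ when $X_n\ge4$. By (B.8),

$$-\tfrac12\le X_n\le4,\qquad\text{and}\qquad X_n>1\ \Longrightarrow\ g_n<0. \tag{B.11}$$

**Step 4: $\alpha'\le2\alpha$.** Let $\mathcal A$ be the set of nodes $k$ that are live or have $X_k>2$.

Suppose that a left child $n=k+1$ has $X_n>1$. By (B.9) and (B.11), $D_k<1$, and either $X_k>2$ or $X_n>2$. Since $D_k<1$ implies $|C_k|<2$, we get $k\in\mathcal A$, and $k$ is live if $X_n>2$.

Suppose that $n$ is a right child or $N$ and has $X_n>1$. By (B.10) and (B.11), some $k$ with $j(k)=n$ either has $X_k>2$ or is internal with $X_{k+1}>1$. In both cases $k\in\mathcal A$.

Consequently, each element of $\mathcal A$ is the root, a live node, the left child of a live node, or the image under $j$ of a smaller element of $\mathcal A$. By Step 2,

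$$|\mathcal A|\le(2T+1)(T+1)\le3T^2 .$$

The two observations, with (B.9) and (B.10), also show that $g_n=0$ unless $n=k+1$ or $n=j(k)$ for some $k\in\mathcal A$. So at most $6T^2$ of the $g_n$ are nonzero. Each satisfies $|g_nX_n|\le18\alpha'$ by (B.8) and (B.11). Taking the inner product in (B.7) with $\hat\xi$ gives

$$\|\hat\xi\|^2\le108T^2+\mathcal O(1/T)\le R^2/4 .$$

Hence $s^2\le4/3$ and $\alpha'\le2\alpha$. In particular, by (B.8),

$$X_n<3\ \Longrightarrow\ g_n\ge-7\alpha. \tag{B.12}$$

**Step 5: descent through the tree.** Call a node $k$ *open* if $X_k\ge3$ and $X_{j(k)}<3$. We show that every open node is internal and has an open child.

Let $k$ be open, and put $n=j(k)$. Then $A(X_k)=1$ and $Q_n\le\ell_n+1=\ell_k$. Also $S'(X_n)\le-1/10$ by (B.11). Every summand in braces in (B.10) is nonpositive, so (B.12) gives

$$D_k+\rho_ka(X_{k+1})Z_k\le70\alpha .$$

Thus $D_k\le1/2$, so $k$ is internal and $Z_k=1$. Using $(a')^2=\mathcal O(a)$,

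$$\rho_ka'(X_{k+1})=\mathcal O\Big(\sqrt{\rho_k\cdot\rho_ka(X_{k+1})}\Big)=\mathcal O\big(\sqrt{T^5\alpha}\big)=\mathcal O(T^{-1/2}).$$

Moreover, $Q_{k+1}\le T+2\le W(1-D_k)$. If $X_{k+1}<3$, then (B.9) gives $g_{k+1}\le-1/20+\mathcal O(T^{-1/2})$, contradicting (B.12). So $X_{k+1}\ge3$.

If the right child $k'=j(k+1)$ has $X_{k'}<3$, the left child is open. Otherwise $k'$ is open, because $j(k')=j(k)$.

The tree is finite, so no node is open. Since $X_0=3$ and $j(0)=N$, this means $X_N\ge3$. ∎

### B.4 EACH QUERY DISCOVERS AT MOST ONE NODE

Draw all the vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. For such a vector $u$ and any fixed $v$, Hoeffding's inequality gives

$$\Pr\big(|\langle u,v\rangle|>T^{-15}\|v\|\big)\le2e^{-T^2/2}. \tag{B.13}$$

In particular, the family is incoherent with probability at least $1/2$.

**Lemma B.3.** *An algorithm making at most $N-1$ queries to $\Phi$ outputs a point with $X_N\ge1$ with probability at most $12N^2e^{-T^2/2}$.*

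*Proof.* Give $u_n$ the *time* $n$, and give $v_k$ the time $j(k)$. Let $\Phi^{(n)}$ be (B.5) with all vectors of time greater than $n$ replaced by zero. Call $(\xi,z,y)$ *$n$-blind* if every vector $u$ of time at least $n$ satisfies $|\langle u,v\rangle|\le T^{-15}\|v\|$ for each $v\in\{\xi,z,y\}$.

We claim that $\Phi=\Phi^{(n)}$ near an $n$-blind point. In a small neighborhood, for both functions, $|X_l|<1$ for all $l\ge n$. For $k\in I$ with $j(k)\ge n$, we have $|C_k|<1$, and hence $D_k=0$; we also have $\sigma_k=0$. The $k$-th summand of $\chi\mathcal B$ vanishes too, because either $\|y\|>b_1+t_1$ or $|p_k|<T^{-9}$. So $v_k$ does not affect either function there.

For $l>n$, the variable $X_l$ can now matter only through $S(X_l)$, which occurs in three places.

- It is multiplied by $A(X_{l-1})$, which is zero.
- It is multiplied by $A(X_k)D_k$ with $j(k)=l$. This product is zero, since either $k$ is internal and $D_k=0$, or $k$ is the leaf $l-1$.
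- It occurs in a summand of $\chi\mathcal B$ with $j(k)=l$, which vanishes.

This proves the claim.

Fix the algorithm's random seed, pad its run to exactly $N-1$ queries, and treat its output, with $y=0$, as query $N$. Simulate the algorithm by answering query $n$ with $\Phi^{(n)}$. Then query $n$ depends only on vectors of time less than $n$. By (B.13) and a union bound, with probability at least $1-12N^2e^{-T^2/2}$, query $n$ is $n$-blind for every $n\le N$. On this event the simulated and real runs coincide, and the output has $|X_N|<1$. ∎

### B.5 COMPLETION OF THE PROOF

Let $T=\lfloor\epsilon^{-1/(c_0+53)}\rfloor$ and $x_0=0$. For every $i$, let $\mathbb P_i$ be the point mass at $0$, and put

$$f_i(x,y)=\Phi(x/T^{c_0+1},y)+\frac\gamma2\|y\|^2 .$$

Then $h_i(x,y,0)=\Phi(x/T^{c_0+1},y)$. The dimensions $2T^{32}$ and $T^{32}$ are at most $1/\epsilon$.

Suppose that the family is incoherent. By Lemma B.1(b), the eigenvalues of $\nabla^2_{yy}f_i$ lie within $\mathcal O(1/T)$ of

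$$[\gamma-\Lambda_0,\ \gamma+\nu_0]\subset(-L_w,L_w).$$

By Lemma B.1(d), the other Hessian blocks and $\nabla_xf_i$ are $\mathcal O(1/T)$. So for small $\epsilon$, each $f_i$ is jointly $L_w$-smooth and is $G$-Lipschitz in $x$, which gives Assumption 1. Lemma B.1(c) gives Assumptions 2 and 3.

If $x$ is $(\epsilon,r)$-Pareto stationary, draw $y$ from the mixture $\sum_i\lambda_i\pi_i$. Since $\epsilon T^{c_0+1}\le T^{-52}$, Lemma B.2 applies at $x/T^{c_0+1}$ and gives $X_N\ge3$.

By Lemma B.3, an algorithm with at most $2^T\le N-1$ queries reaches such a point with probability at most $24N^2e^{-T^2/2}\le2^{-T}$, conditionally on incoherence. The same bound therefore holds for some fixed incoherent family. Taking $c=1/(c_0+54)$, so that $\exp(\epsilon^{-c})\le2^T$ for small $\epsilon$, proves Theorem 4.2. ∎
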